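# A Short Convergence Proof for an Adaptive Observer for Nonlinear Systems Subject to Trigonometric-Polynomial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive trigonometric-polynomial disturbance acting on a known nonlinear plant with measured state can be estimated by the adaptive observer of He and Huang, provided that its internal model has sufficiently high order. Their main theorem asserts that, along solutions defined for all positive times, the estimate converges asymptotically. Under persistent excitation (PE), the estimate and the adapted parameters converge exponentially. We derive both assertions from one elementary Lyapunov computation, without Barbalat's lemma, transition matrices, or any stability theorem for persistently excited systems. The computation is carried out on the Fourier coefficients of the disturbance mismatch instead of the parameter error. It also shows that the disturbance estimate converges exponentially without PE, at a rate independent of the initial conditions. PE serves only to identify the limit of the parameters.

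*Key words:* Adaptive disturbance observer; internal model; strict Lyapunov function; overmodeling.

## 1 Introduction

Many disturbances in control systems consist of a bias and a few sinusoids of unknown frequencies. A standard way to handle them is the canonical internal model of Nikiforov (1998), which writes the disturbance as an unknown linear function of the state of a known stable filter. He and Huang (2026) realized this filter for a class of nonautonomous nonlinear plants and built an adaptive disturbance observer on it. Their Theorem 3.1, on the convergence of this observer, underlies their results on tracking and frequency identification.

Their proof has two parts. The asymptotic part bounds the errors through a transition matrix, modifies the energy function by an integral term, and applies Barbalat's lemma twice. The exponential part transfers PE from the ideal regressor to the computed one, invokes the exponential stability result in Lemma B.2.3 of Marino and Tomei (1995), and ends with a perturbation argument. Harandi (2026) treats a related compensator with time-varying amplitudes and frequencies. There, boundedness comes directly from an energy inequality, while convergence of the disturbance error again rests on two applications of Barbalat's lemma.

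Stability results of the kind invoked above can be proved with explicit strict Lyapunov functions; see Mazenc et al. (2009), Loría et al. (2019), and Rueda-Escobedo and Moreno (2021). These constructions assume PE, so inserting one into the existing proof leaves the entire asymptotic part in place. Without PE, parameters are known to converge in the excited directions (Sastry and Bodson, 1989, Theorem 2.7.4). This viewpoint is developed in the PE decomposition of Mejia Uzeda and Broucke (2025), which is applied to modified gradient laws for a static error model in Mejia Uzeda and Broucke (2026).

In this paper, we prove both parts of the theorem at once, for the same observer and under the same hypotheses. The ideal regressor is a trigonometric polynomial, so its columns can be expanded in an orthonormal basis $Z$ of their span. Then $Z^\top Z-I$ has a bounded primitive, whether or not PE holds. A single correction term built from this primitive makes the energy function strictly decreasing, up to an exponentially small remainder.

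The ingredients have precedents. Adding a cross term and a time-varying quadratic term to the energy is the idea of the strict Lyapunov constructions cited above. Discarding the unexcited directions is a special case of the PE decomposition, and taking the primitive of a zero-mean term is the usual device of averaging theory. Our contribution is to combine them so that the separate asymptotic argument and all excitation estimates become unnecessary.

Section 2 gives the setting and a factorization lemma, and Section 3 contains the theorem and its proof. Section 4 records a consequence for tracking. Section 5 works out an overmodeled example, and Section 6 concludes.

## 2 Preliminaries

The plant is
$$
\dot x_1=f_1(t,x,u),\qquad \dot x_2=f_2(t,x,u)+d(t), \tag{1}
$$
with measured state $x=\operatorname{col}(x_1,x_2)$, $x_2\in\mathbb R^{n_2}$, input $u$, and known functions $f_1,f_2$. As the limits in the original theorem presuppose, we consider solutions defined for all $t\ge0$. The disturbance has components
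$$
d_i(t)=a_{i0}+\sum_{j=1}^{\rho_i}a_{ij}\sin(\omega_{ij}t+\phi_{ij}),\qquad i=1,\dots,n_2, \tag{2}
$$
with unknown amplitudes, frequencies and phases.

A *trigonometric polynomial* is a finite sum
$$
g(t)=g_0+\sum_j\big(g_j\cos\omega_jt+g_j'\sin\omega_jt\big)
$$
with real scalar, vector or matrix coefficients and distinct frequencies $\omega_j>0$, which need not be commensurate. Such functions are bounded, and their sums, products and derivatives are of the same type. We write $O(e^{-at})$ for a function whose norm is at most $Ce^{-at}$ for all $t\geq 0$, where $C$ may depend on the initial conditions.

We keep the notation of He and Huang (2026). Let $r_i$ be the order of a monic homogeneous linear differential equation with constant coefficients satisfied by $d_i$, and let $\Phi_i$ be its companion matrix. Then $\upsilon_i=\operatorname{col}(d_i,\dot d_i,\dots,d_i^{(r_i-1)})$ satisfies
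$$
\dot\upsilon_i=\Phi_i\upsilon_i,\qquad d_i=\Gamma_i\upsilon_i,\qquad \Gamma_i=[1\ 0\ \cdots\ 0].
$$
Let $(M_i,N_i)$ be a controllable single-input pair of order $r_i$, where $M_i$ is Hurwitz and shares no eigenvalue with $\Phi_i$. The order need not be minimal. Every $r_i\ge2\rho_i+1$ is admissible, with characteristic polynomial $\lambda^{r_i-2\rho_i}\prod_j(\lambda^2+\omega_{ij}^2)$ for $\Phi_i$.

Under these conditions, the equation $T_i\Phi_i-M_iT_i=N_i\Gamma_i$ has a unique solution, which is nonsingular (Nikiforov, 1998). This standard fact is needed only to define the objects in the theorem:
$$
\varrho_i=-T_i\upsilon_i,\qquad \Psi_i=\Gamma_iT_i^{-1},\qquad
\theta^*=\mathcal C(\Psi)=\operatorname{col}(\Psi_1^\top,\dots,\Psi_{n_2}^\top).
$$
Let $M$ and $N$ be block diagonal with blocks $M_i$ and $N_i$, and let $\varrho=\operatorname{col}(\varrho_1,\dots,\varrho_{n_2})$. For any vector $v$ partitioned like $\varrho$, put $\mathcal M(v)=\operatorname{blkdiag}(v_1^\top,\dots,v_{n_2}^\top)$. By these definitions, $\varrho$ is a trigonometric polynomial and
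$$
\dot\varrho=M\varrho-Nd,\qquad d=-\mathcal M(\varrho)\theta^*. \tag{3}
$$

**Definition 2.1.** The signal $\varrho_i$ is *PE* if there are $\alpha,T_0>0$ with $\int_t^{t+T_0}\varrho_i(\tau)\varrho_i^\top(\tau)\,d\tau\succeq\alpha I$ for all $t\ge0$.

We use only one immediate consequence of PE: a constant vector $v$ with $\varrho_i^\top(t)v\equiv0$ must be zero.

**Lemma 2.1.** *For every matrix trigonometric polynomial $W$, there are a constant matrix $B$ of full row rank and matrix trigonometric polynomials $Z$ and $Q$ such that*
$$
W=ZB,\qquad \dot Q=Z^\top Z-I. \tag{4}
$$

*Proof.* The constant term of $g^\top h$ defines an inner product on vector trigonometric polynomials, since for $h=g$ it equals $\|g_0\|^2+\frac12\sum_j(\|g_j\|^2+\|g_j'\|^2)$. Regard the columns of $W$ as functions, and let the columns of $Z$ be an orthonormal basis of their real span. Then $W=ZB$ for a constant $B$, which has full row rank because the columns of $W$ span that space. By orthonormality, $Z^\top Z-I$ has no constant term. Integrating it term by term gives $Q$. $\square$

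If $W\equiv0$, these matrices are empty, and the terms containing them below are absent.

## 3 The Adaptive Disturbance Observer

### 3.1 The Internal Model

The internal model of He and Huang (2026) is
$$
\dot\eta=M\eta+Nf_2(t,x,u)-MNx_2,\qquad \hat\varrho=\eta-Nx_2. \tag{5}
$$
By (1), $\dot{\hat\varrho}=M\hat\varrho-Nd$. Subtracting (3) gives
$$
\hat\varrho(t)-\varrho(t)=e^{Mt}\big(\hat\varrho(0)-\varrho(0)\big)=O(e^{-at}), \tag{6}
$$
where $a>0$ depends only on the Hurwitz matrix $M$.

### 3.2 Disturbance Estimation

The observer is completed by
$$
\begin{aligned}
\hat d&=-\mathcal M(\hat\varrho)\theta,\\
\dot{\hat x}_2&=f_2(t,x,u)+\hat d+K(\hat x_2-x_2),\\
\dot\theta&=\Lambda\mathcal M^\top(\hat\varrho)P(\hat x_2-x_2).
\end{aligned} \tag{7}
$$
Here $K$ is any Hurwitz matrix, $\Lambda$ is any symmetric positive definite matrix, and $P=P^\top\succ0$ solves $K^\top P+PK=-I$.

The following statement contains Theorem 3.1 of He and Huang (2026).

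**Theorem 3.1.** *In the setting of Section 2, there is a $\mu>0$, independent of the input and the initial conditions, such that every solution of (1), (5), (7) on $[0,\infty)$ has the following properties.*

1. *$\hat x_2-x_2=O(e^{-\mu t})$ and $\hat d-d=O(e^{-\mu t})$.*
2. *$\theta-\theta_\infty=O(e^{-\mu t})$ for a constant vector $\theta_\infty$, which may depend on the initial conditions and satisfies $d=-\mathcal M(\varrho)\theta_\infty$.*
3. *If every $\varrho_i$ is PE, then $\theta_\infty=\mathcal C(\Psi)$.*

*Proof.* Put
$$
\tilde x_2=\hat x_2-x_2,\quad \tilde\theta=\theta-\theta^*,\quad W=\mathcal M(\varrho),\quad \hat W=\mathcal M(\hat\varrho),\quad \tilde W=\hat W-W.
$$
Then $\tilde W=O(e^{-at})$ by (6). Equations (1), (3) and (7) give
$$
\dot{\tilde x}_2=K\tilde x_2+\hat d-d,\qquad \dot{\tilde\theta}=\Lambda\hat W^\top P\tilde x_2, \tag{8}
$$
$$
\hat d-d=-\hat W\tilde\theta-\tilde W\theta^*=-W\tilde\theta-\tilde W\theta. \tag{9}
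$$

*Step 1: the errors are bounded.* Let $V_0=\tilde x_2^\top P\tilde x_2+\tilde\theta^\top\Lambda^{-1}\tilde\theta$ be the usual energy. Using the first form of (9), the terms containing $\hat W$ cancel, and
$$
\dot V_0=-\|\tilde x_2\|^2-2\tilde x_2^\top P\tilde W\theta^*\le\|P\tilde W\theta^*\|^2 .
$$
The right-hand side is integrable on $[0,\infty)$, so $\tilde x_2$ and $\theta$ are bounded.

*Step 2: we pass to Fourier coefficients.* Apply Lemma 2.1 to $W$, and set
$$
\xi=B\tilde\theta,\qquad \Lambda_0=B\Lambda B^\top\succ0 .
$$
Thus $W\tilde\theta=Z\xi$. By Step 1 and the second form of (9), equation (8) yields
$$
\dot{\tilde x}_2=K\tilde x_2-Z\xi+O(e^{-at}),\qquad
\dot\xi=\Lambda_0Z^\top P\tilde x_2+O(e^{-at}). \tag{10}
$$
Let $y=Z^\top\tilde x_2+Q\xi$. In $\dot y$, the coefficient of $\xi$ is $-Z^\top Z+\dot Q=-I$. Hence
$$
\dot y=-\xi+F\tilde x_2+O(e^{-at}), \tag{11}
$$
where $F=\dot Z^\top+Z^\top K+Q\Lambda_0Z^\top P$ is bounded.

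*Step 3: $z=\operatorname{col}(\tilde x_2,\xi)$ decays exponentially.* For $\kappa>0$, let
$$
V=\kappa\big(\tilde x_2^\top P\tilde x_2+\xi^\top\Lambda_0^{-1}\xi\big)+\xi^\top y .
$$
When the bracket is differentiated along (10), the terms containing $Z$ cancel as in Step 1. Since $z$ and $y$ are bounded, (10) and (11) give
$$
\begin{aligned}
\dot V&=-\kappa\|\tilde x_2\|^2-\|\xi\|^2+\big(\xi^\top F+y^\top\Lambda_0Z^\top P\big)\tilde x_2+O(e^{-at})\\
&\le-\kappa\|\tilde x_2\|^2-\|\xi\|^2+c\,\|z\|\|\tilde x_2\|+O(e^{-at}).
\end{aligned}
$$
Here $c$ depends only on $\Lambda_0$, $P$ and the bounds on $F$, $Z$ and $Q$.

We have $c\|z\|\|\tilde x_2\|\le\frac12\|z\|^2+\frac{c^2}{2}\|\tilde x_2\|^2$, and $|\xi^\top y|$ is at most a fixed multiple of $\|z\|^2$. Therefore, for a sufficiently large $\kappa\ge1+c^2/2$ and some $\bar c>0$, both independent of the solution,
$$
\|z\|^2\le V\le\bar c\,\|z\|^2,\qquad \dot V\le-\tfrac12\|z\|^2+O(e^{-at}).
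$$
Fix $\mu$ with $0<2\mu<\min\{a,1/(2\bar c)\}$. Then $\frac{d}{dt}(e^{2\mu t}V)\le O(e^{-(a-2\mu)t})$. Thus $e^{2\mu t}V$ is bounded, and $z=O(e^{-\mu t})$.

The three assertions now follow. By (9), $\hat d-d=-Z\xi-\tilde W\theta=O(e^{-\mu t})$, which completes the first. By (8), $\dot\theta=O(e^{-\mu t})$, so $\theta$ has a limit $\theta_\infty$ and $\theta-\theta_\infty=O(e^{-\mu t})$. Since $\xi\to0$, we have $B(\theta_\infty-\theta^*)=0$, and hence
$$
W(t)(\theta_\infty-\theta^*)\equiv0 .
$$
With (3), this gives the second assertion. The $i$th row of this identity reads $\varrho_i^\top(t)(\theta_{\infty,i}-\Psi_i^\top)\equiv0$, which gives the third. $\square$

**Remark 3.1.** In Remark 3.5 of He and Huang (2026), it is cautioned that overmodeling may leave only asymptotic convergence. Theorem 3.1 shows that the disturbance estimate remains exponentially convergent, although $\mu$ depends on the disturbance and the design matrices. What can be lost is the equality $\theta_\infty=\mathcal C(\Psi)$, as Section 5 shows.

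### 3.3 Derivatives of the Disturbance

He and Huang (2026) estimate $d^{(k)}$ by $\delta_k$, where
$$
\varepsilon_0=\hat\varrho,\qquad \delta_k=-\mathcal M(\varepsilon_k)\theta,\qquad \varepsilon_{k+1}=M\varepsilon_k-N\delta_k,\qquad k\ge0.
$$
Their Lemma 3.3 proves convergence under PE. That hypothesis can now be dropped.

**Lemma 3.1.** *Under the hypotheses of Theorem 3.1, without PE, both $\varepsilon_k-\varrho^{(k)}$ and $\delta_k-d^{(k)}$ are $O(e^{-\mu t})$ for each $k\ge0$.*

*Proof.* Differentiate $d=-\mathcal M(\varrho)\theta_\infty$ and $\dot\varrho=M\varrho-Nd$ each $k$ times, and subtract from the recursion:
$$
\begin{aligned}
\delta_k-d^{(k)}&=-\mathcal M(\varepsilon_k-\varrho^{(k)})\theta-\mathcal M(\varrho^{(k)})(\theta-\theta_\infty),\\
\varepsilon_{k+1}-\varrho^{(k+1)}&=M(\varepsilon_k-\varrho^{(k)})-N(\delta_k-d^{(k)}).
\end{aligned}
$$
Since $\theta$ and $\varrho^{(k)}$ are bounded, the claim follows by induction from (6) and Theorem 3.1. $\square$

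## 4 Application to Tracking and Disturbance Rejection

Let $x_d$ be a bounded smooth reference and put $x_e=x-x_d$. In the designs of He and Huang (2026), the estimation errors enter the tracking dynamics through
$$
\tilde\zeta=\Theta(t)\big(\bar p(\hat\chi_q)-\bar p(\chi_q)\big).
$$
Here $\chi_q=\operatorname{col}(d,\dots,d^{(q)})$, $\hat\chi_q=\operatorname{col}(\delta_0,\dots,\delta_q)$, $\Theta$ is a matrix function, and $\bar p$ is a polynomial map. For matched disturbances, this reduces to $\tilde\zeta=d-\hat d$. Polynomials are Lipschitz on bounded sets, so Lemma 3.1 shows, without PE, that
$$
\bar p(\hat\chi_q)-\bar p(\chi_q)=O(e^{-\alpha_et}) \tag{12}
$$
holds at least for $\alpha_e=\mu$.

**Corollary 4.1.** *In the setting of Theorem 3.1, consider a closed-loop solution on $[0,\infty)$. Suppose that along it a continuously differentiable function $V_c(t,x_e)$ satisfies*
$$
\underline\alpha(\|x_e\|)\le V_c\le\bar\alpha(\|x_e\|),\qquad \dot V_c\le-\alpha(\|x_e\|)+\sigma(\|\tilde\zeta\|),
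$$
*with $\underline\alpha,\bar\alpha,\alpha\in\mathcal K_\infty$ and $\sigma\in\mathcal K$. Suppose also that $\Theta=O(e^{\alpha_\Theta t})$, where $\alpha_\Theta<\alpha_e$ for some rate $\alpha_e$ satisfying (12); this holds whenever $\Theta$ is bounded. Then $x_e\to0$, and the plant and observer states are bounded.*

*Proof.* By (12), $\tilde\zeta\to0$. Let $\gamma=\alpha\circ\bar\alpha^{-1}$ and $\epsilon>0$. For large $t$ we have $\sigma(\|\tilde\zeta\|)\le\gamma(\epsilon)/2$, so $\dot V_c\le-\gamma(\epsilon)/2$ whenever $V_c\ge\epsilon$. Hence $V_c$ eventually stays in $[0,\epsilon]$, and $x_e\to0$. It follows that $x$ is bounded. So are $\theta$, $\hat x_2=x_2+\tilde x_2$ and $\eta=\hat\varrho+Nx_2$. $\square$

The corollary makes no claim about additional controller states, which $V_c$ does not measure.

## 5 An Example

Take $n_2=1$, $d(t)=4\sin t$, and the overmodeled order $r_1=3$. Let $\Phi_1$ and $M$ be the companion matrices of $\lambda^3+\lambda$ and $(\lambda+1)^3$, and let $N=\operatorname{col}(0,0,1)$. With $g=\sin t+\cos t$, one finds
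$$
\varrho=\operatorname{col}(g,\dot g,-g),\qquad \theta^*=\operatorname{col}(1,2,3).
$$
The first and third entries of $\varrho$ sum to zero, so $\varrho$ is not PE. Lemma 2.1 holds with
$$
Z=\begin{bmatrix}g&\dot g\end{bmatrix},\qquad
B=\begin{bmatrix}1&0&-1\\0&1&0\end{bmatrix},\qquad
Q=\frac12\begin{bmatrix}-\cos2t&\sin2t\\ \sin2t&\cos2t\end{bmatrix}.
$$
By Theorem 3.1, $\hat d-d$ decays exponentially, and $B\theta_\infty=B\theta^*=\operatorname{col}(-2,2)$.

Now let $\Lambda=I$, $\hat\varrho(0)=\varrho(0)$ and $\theta(0)=0$. Then $\hat\varrho\equiv\varrho$, and (7) keeps the sum of the first and third entries of $\theta$ equal to zero. Therefore $\theta_\infty=\operatorname{col}(-1,2,1)\ne\theta^*$. The PE hypothesis thus cannot be removed from the third assertion of Theorem 3.1.

## 6 Conclusion

We have proved the convergence theorem of He and Huang from an energy bound and one strict Lyapunov function in Fourier coordinates. For trigonometric-polynomial disturbances and an internal model of sufficient order, the estimates of the disturbance and its derivatives converge exponentially along every solution defined on $[0,\infty)$, with or without PE. The argument relies on the bounded primitive in Lemma 2.1, so it does not cover general regressors or time-varying frequencies.
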